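# Sharp Limits on the Continuity of Stable Rank Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable rank normalization (SRN), due to Sanyal, Torr and Dokania, replaces a real $m\times n$ weight matrix by a nearest matrix of stable rank at most $r$. Its distance to the input is optimal. However, the map is discontinuous on a set of codimension two, and its Jacobian has infinite second moment at a Gaussian input. For $1<r<\min(m,n)$, we determine exactly how far this can be repaired by a deterministic map that may move each matrix $\alpha$ times farther than necessary in Frobenius norm. When the spectral norm must be preserved, the largest possible codimension of the discontinuity set is
$$\frac{\ell(\ell+1)}2-1,\qquad\text{where}\quad \ell=2+\left\lfloor (r-1)(1-\alpha^{-2})\right\rfloor .$$
This is also the least order of Jacobian moment that no weakly differentiable such map can keep finite. An explicit algorithm attains both bounds. When no singular value must be preserved and zero is an allowed output, a continuous map exists if and only if $r$ is not an integer and $\alpha$ reaches an explicit threshold, which exceeds $2r\sqrt{r-1}$.

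## 1 Introduction

The stable rank $\|W\|_F^2/\|W\|_2^2$ appears in generalization bounds for neural networks (Neyshabur et al., 2018). Sanyal et al. (2020) proposed to control it by projecting every layer onto the matrices of a given stable rank during training. They found a closed form for this projection, although the target set is non-convex. In the version used for training, it needs only the top singular pair, like spectral normalization (Miyato et al., 2018).

A normalization is part of the function being trained, so its regularity matters as well as its accuracy. Spectral normalization is locally Lipschitz away from zero, whereas SRN jumps when the top two singular values meet. One might hope to remove the jumps by settling for a nearly optimal projection. We show that for an integer target $r\ge2$, no finite approximation ratio suffices. The jumps can, however, be confined to a much smaller set, and we find its exact dimension at every ratio.

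**Contributions**

- We determine the exact trade-off between the approximation ratio, the codimension of the discontinuities, and the finite moments of the Jacobian. It covers SRN with any number $k<r$ of preserved singular values (Theorem 1). The lower bounds assume no symmetry or computational restriction.
- We give an algorithm that attains the trade-off. For $k=1$ and $r>2$, it has a finite second moment at ratio $\sqrt{(r-1)/(r-2)}$, and no smaller ratio allows this.
- We show that the obstruction is present at the minimizers of simple losses (Theorem 2). For $k=1$ and $2\le r\le\min(m,n)/2$, rank-one corrections cannot improve on codimension two at any finite ratio (Theorem 3).

## 2 Background and Intuitions

**Singular values.** Matrices are real and $m\times n$, and $p=\min(m,n)$. Write $\sigma_1\ge\dots\ge\sigma_p$ for the singular values of $W$, and put
$$H_j(W)=\sum_{i\le j}\sigma_i^2,\qquad T_j(W)=\sum_{i>j}\sigma_i^2 .$$
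Mirsky's (1960) inequality states that $\sum_i(\sigma_i(W)-\sigma_i(Y))^2\le\|W-Y\|_F^2$. In particular, $W\mapsto(\sqrt{H_j},\sqrt{T_j})\in\mathbb R^2$ is 1-Lipschitz.

**Stable rank.** Throughout, fix an integer $k\ge0$, put $\kappa=\max(k,1)$, and fix a real number $r$ with
$$\kappa<r<p .$$
Let $q=\lfloor r\rfloor+1$. The *excess* of $W$ is $e(W)=\|W\|_F^2-r\sigma_1^2$. We call $W$ *feasible* if $e(W)\le0$, that is, if $\operatorname{srank}(W)\le r$ or $W=0$. A matrix $Y$ is *admissible for* $W$ if it is feasible and $\sigma_i(Y)=\sigma_i(W)$ for all $i\le k$.

**The SRN solution.** Let $\mathrm{OPT}(W)$ be the Frobenius distance from $W$ to its admissible matrices. It is zero for feasible $W$. Otherwise
$$\mathrm{OPT}(W)=c_k\left(\sqrt{T_\kappa}-\sqrt{T_\kappa-e}\right),\qquad c_0=r^{-1/2},\quad c_k=1\ \ (k\ge1). \tag{1}$$
Here $T_\kappa-e=r\sigma_1^2-H_\kappa\ge(r-\kappa)\sigma_1^2$.

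The solution in Theorem 1 of Sanyal et al. (2020) lies at this distance, and Mirsky's inequality shows that nothing admissible is closer. Indeed, for $k\ge1$ an admissible $Y$ has $T_k(Y)\le T_k(W)-e(W)$. For $k=0$, the point $(\sqrt{H_1(Y)},\sqrt{T_1(Y)})$ lies in the half-plane $\{(a,b):b\le\sqrt{r-1}\,a\}$. Note that $\mathrm{OPT}$ is continuous. The scheme used for training is the case $k=1$, applied after spectral normalization.

**Measuring irregularity.** Write $J_F$ for the Jacobian of a map $F$ between matrices, and $G$ for a matrix with independent standard Gaussian entries.

**Definition 2.1.** A map $F$ is *$d$-singular in* a bounded open set $U$ if both of the following hold:

- its points of discontinuity in $U$ have positive $(mn-d)$-dimensional Hausdorff measure;
- it has no weak (Sobolev) Jacobian on $U$ with $\int_U\|J_F\|^d<\infty$.

It is *$d$-singular* if this holds for some $U$.

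A weakly differentiable $d$-singular map has $\mathbb E\|J_F(G)\|^d=\infty$. Weak differentiability excludes maps that jump across a hypersurface, whose pointwise derivative ignores the jump.

## 3 Why Ask for Continuity?

**Uniqueness must fail somewhere.** A closed Euclidean set with unique nearest points is convex (Motzkin, 1935). Accordingly, the uniqueness proof of Sanyal et al. (2020) assumes distinct singular values. In their example $W=I_3$, $r=2$, $k=1$, every unit vector $u$ gives an optimal solution $uu^\top+(I-uu^\top)/\sqrt2$. An arbitrarily small perturbation in the direction $uu^\top$ selects that solution.

**Ties occur at the optimum.** Consider minimizing $\|Y-A\|_F^2$ over normalized layers, that is, subject to $\|Y\|_2=1$ and $\|Y\|_F^2\le r$. Let $2\le\ell<r$ and $\theta=\sqrt{(r-\ell)/T_\ell(A)}$. Suppose that
$$\theta<1,\qquad \sigma_\ell(A)>1/\theta>\sigma_{\ell+1}(A).$$
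These conditions hold on a nonempty open set of $A$. Relax the first constraint to $\|Y\|_2\le1$, and give the second the Lagrange multiplier $1/\theta-1$. The minimizer then has singular values $\min\{1,\theta\sigma_i(A)\}$. Its stable rank is exactly $r$, and its top singular value is $1$ with multiplicity $\ell$. Theorem 2 shows that singularities accumulate at such matrices.

**Approximation can restore continuity.** For the ordinary rank and integer $r$, the familiar soft threshold $\sigma_i\mapsto(\sigma_i-\sigma_{r+1})_+$ is a Lipschitz map on matrices. Its squared error is $r\sigma_{r+1}^2+T_r\le(r+1)T_r$, so it is within a factor $\sqrt{r+1}$ of optimal. Theorem 1 shows that stable rank has no counterpart to this map, even though stable rank is the better behaved function.

**What was known.** Kainen et al. (2000) gave qualitative obstructions to continuous near-best approximation. Franco (2024) studied the continuity of best low-rank approximations, and Dym et al. (2024) used topology to rule out continuous canonicalization. Wang et al. (2019) addressed the unstable gradients caused by close eigenvalues. We know of no earlier quantitative bound for stable rank.

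Two of our tools are borrowed. Lemma 2 is a form of the mod 2 linking of matrices with repeated eigenvalues, studied by Agrachev (2011); see also Friedland and Loewy (1976). The averaging step in Lemma 3 comes from Schoen and Uhlenbeck (1983) and Brezis and Nirenberg (1995). The sharp thresholds and the map attaining them are our contribution.

## 4 The Price of Continuity

**The Problem Statement.** An *$\alpha$-normalizer* is any map $F:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ such that, for every $W$,
$$F(W)\text{ is admissible for }W\quad\text{and}\quad\|F(W)-W\|_F\le\alpha\,\mathrm{OPT}(W). \tag{2}$$
SRN is a 1-normalizer. We ask how regular an $\alpha$-normalizer can be.

**The Solution.** For an integer $\ell\ge1$, define
$$d_\ell=\frac{\ell(\ell+1)}2-1,\qquad \alpha_\ell=\mu_\ell\sqrt{\frac{r-\kappa}{r-\kappa-\ell+1}},\qquad \mu_\ell=\begin{cases}\sqrt\ell,&k=0,\\ 1,&k\ge1.\end{cases}$$
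Set $\alpha_\ell=\infty$ when the denominator is not positive. Thus $1=\alpha_1<\alpha_2\le\alpha_3\le\cdots$. Also define
$$\beta=\frac{\sqrt{rq}}{\sqrt{q-1}-\sqrt{r-1}},\qquad \alpha_*=\begin{cases}\max\{\alpha_{q-1},\beta\},&k=0,\\ \infty,&k\ge1.\end{cases}$$

**Theorem 1.** *Let $\kappa<r<p$ and $1\le\alpha<\infty$. Let $\ell$ be the least integer with $\alpha<\alpha_\ell$, and put $d=d_\ell$.*

*a) Algorithm 1 is an $\alpha$-normalizer $F$. It is locally Lipschitz outside a closed set of Hausdorff dimension at most $mn-d$. It is weakly differentiable, and $\mathbb E\|J_F(G)\|^\nu<\infty$ for all $0<\nu<d$.*

*b) If $\alpha<\alpha_*$, every $\alpha$-normalizer is $d$-singular.*

*c) If $\alpha\ge\alpha_*$, some $\alpha$-normalizer is continuous everywhere.*

The proof is in Appendix A.1. For $k\ge1$ we have $\ell=2+\lfloor(r-k)(1-\alpha^{-2})\rfloor$. For every $k$, taking $\alpha=1$ shows that SRN is 2-singular. The threshold $\alpha_*$ is finite exactly when $k=0$ and $r$ is not an integer, and it always satisfies $\alpha_*\ge\beta>2r\sqrt{r-1}$.

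For intuition, take $k=1$ and a slightly infeasible matrix whose top $\ell$ singular values equal $1$. SRN breaks the tie and shrinks a part of squared norm about $r-1$. Keeping the tie means shrinking a part of squared norm about $r-\ell$, which costs $\sqrt{(r-1)/(r-\ell)}$ times more. There are $d_\ell$ independent directions in which the tie can split. A map that is continuous on a disc spanned by these directions must output a tie somewhere on it, and so must pay this price.

| Codimension of discontinuities | Least ratio, $k=1$ | Least ratio, $k=0$ |
|---|---|---|
| 2 (SRN) | 1 | 1 |
| 5 | 1.005 | 1.421 |
| 65 | 1.049 | 3.317 |
| 1325 | 1.407 | 9.950 |
| 5049 | 9.950 | 99 |
| larger, or no discontinuity | impossible | impossible |

*Table 1: The thresholds of Theorem 1 for $r=100$, rounded.*

**Algorithm.** SRN divides the spectrum sharply into a part that is kept and a part that is shrunk. Algorithm 1 replaces this division by a linear ramp between $\sigma_\kappa$ and $\sigma_j$, where $j=\kappa+\ell-1$. It uses the top $j$ singular values and $j-1$ pairs of singular vectors. For $\ell=2$ it is SRN.

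> **Algorithm 1: SRN with a ramp**
>
> **Require:** $W$, $r$, $k$, and $\ell\ge2$ such that $j=\kappa+\ell-1$ satisfies $j-1<r$.
>
> 1. If $W$ is feasible, return $W$. If $\sigma_\kappa=\sigma_j$, return any SRN solution.
> 2. Put $w(x)=\min\{1,(\sigma_\kappa-x)_+/(\sigma_\kappa-\sigma_j)\}$ and $w_i=w(\sigma_i)$.
> 3. Find the root $t\in(0,1)$ of the quadratic equation $\sum_{i<j}(1-tw_i)^2\sigma_i^2+(1-t)^2T_{j-1}=r\sigma_1^2$.
> 4. Put $Y=(1-t)W+t\sum_{i<j}(1-w_i)\sigma_iu_iv_i^\top$.
> 5. Return $Y$ if $k\ge1$, and $\langle Y,W\rangle Y/\|Y\|_F^2$ if $k=0$.

## 5 Further Lower Bounds

**The obstruction is local.** It cannot be avoided by working close to the optimum of Section 3.

**Theorem 2.** *Let $\operatorname{srank}(W_0)=r$. Suppose that $\sigma_\kappa(W_0)=\dots=\sigma_j(W_0)>0$ is a singular value of multiplicity exactly $\ell=j-\kappa+1\ge2$. If*
$$\alpha\sqrt{T_j(W_0)}<\mu_\ell\sqrt{T_\kappa(W_0)}, \tag{3}$$
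*then every $\alpha$-normalizer is $d_\ell$-singular in every bounded open neighbourhood of $W_0$.*

For $k\le1$, condition (3) is exactly $\alpha<\alpha_\ell$.

**Rank-one corrections do not suffice.** SRN is cheap because it rescales $W$ and adds a rank-one matrix. This form alone can force its singularities.

**Theorem 3.** *Let $k=1$, and let $h\ge1$ be an integer with $h+1\le r$ and $2h(r-h)\le p-h-1$. Let $F$ be an $\alpha$-normalizer for some finite $\alpha$. Suppose that every output has the form $aW+M$ with $\operatorname{rank}M\le h$, where $a$ and $M$ may depend on $W$. Then $F$ is $d_{h+1}$-singular.*

For $h=1$ the conditions read $2\le r\le p/2$. Algorithm 1 with $\ell=h+1$ has the stated form, so $d_{h+1}$ is best possible.

**Continuity forces large errors.** Condition (2) is demanding when $\mathrm{OPT}$ is small. The last bound makes no use of it.

**Theorem 4.** *Let $F$ be a continuous map from $\{W:\|W\|_2=1\}$ to itself, all of whose outputs have stable rank at most $r<p$. Then $\|F(W)-W\|_2\ge1$ for some $W$ of rank at most $r$.*

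Such a map must therefore change an already feasible layer by at least its whole spectral norm.

## 6 Conclusion

We determined the least dimension of the discontinuities of a stable rank normalizer, and the best integrability of its Jacobian, at every approximation ratio. For $k=1$ and $1/r\ll\varepsilon\ll1$, ratio $1+\varepsilon$ raises the codimension from $2$ to about $2\varepsilon^2r^2$, and no further.

The results concern deterministic maps and their true derivatives. They do not cover ratios that hold only in expectation, or surrogate gradients that hold the singular vectors fixed. We have not tested whether Algorithm 1 improves training.

## A Technical Proofs

Appendix A.1 proves the main theorem, and Appendices A.2 and A.3 prove the further lower bounds. The auxiliary lemmas are in Appendix A.4.

Given $\ell\ge2$ with $j=\kappa+\ell-1\le p$, write $d=d_\ell$ and
$$\Sigma=\{W:\sigma_\kappa(W)=\dots=\sigma_j(W)\}.$$
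Let $\mathcal X$ be the space of matrices that vanish outside the block $\{\kappa,\dots,j\}^2$ and are symmetric and traceless on that block. It has dimension $d$. Eigenvalues of $X\in\mathcal X$ mean those of the block.

Let $W_c$ be diagonal, with nonnegative, nonincreasing entries. Suppose its entries $\kappa,\dots,j$ share a positive value that no other entry takes. A *disc with centre $W_c$* is a compact convex neighbourhood $D$ of $W_c$ in $W_c+\mathcal X$ such that $D\cap\Sigma=\{W_c\}$. Its relative boundary is $\partial D$.

A *relation* is a closed set $\mathcal R$ of pairs $(W,Y)$ in which $Y$ stays bounded when $W$ does. The pairs allowed by (2) form a relation $\mathcal R_\alpha$. A disc $D$ is a *trap* for $\mathcal R$ if every $(W,Y)\in\mathcal R$ with $W\in D$ satisfies:

- **(i)** $Y\notin\Sigma$;
- **(ii)** if $W\in\partial D$, the segment $[W,Y]$ misses $\Sigma$.

By Lemma 3, a map with graph in $\mathcal R$ is $d$-singular in every bounded open neighbourhood of a trap.

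### A.1 Proof of Theorem 1 (Main Theorem)

By the choice of $\ell$, we have $\alpha_{\ell-1}\le\alpha<\infty$. Hence $j-1<r$ and $j\le p$.

**Proof for Case (a).** *Admissibility.* Let $W\notin\Sigma$ be infeasible. Scale it so that $\sigma_1=1$, and write $s=\|W\|_F^2$ and $H=H_{j-1}\le j-1<r$.

The left side of the equation in step 3 is strictly decreasing on $[0,1]$. It equals $s>r$ at $t=0$ and is at most $H$ at $t=1$. So the root exists and is unique. With $z_i=1-tw_i$, step 4 gives
$$Y=\sum_{i\le p} z_i\sigma_iu_iv_i^\top,\qquad \|Y\|_F^2=r.$$
All $z_i$ lie in $[1-t,1]$, and $z_i=1$ for $i\le\kappa$. The output is therefore admissible.

*Approximation ratio.* Step 3 gives $r\le H+(1-t)^2(s-H)$. Consequently
$$1-t\ge\gamma:=\sqrt{(r-H)/(s-H)}. \tag{4}$$
Sum the inequalities $(1-z_i)(z_i-\gamma)\ge0$ with weights $\sigma_i^2$, as in the usual proof of the Kantorovich inequality. This gives
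$$(1+\gamma)\langle Y,W\rangle\ge r+\gamma s=(1+\gamma)\big(H+\gamma(s-H)\big).$$
Thus $\langle Y,W\rangle\ge H+\sqrt{(r-H)(s-H)}$.

Put $\Delta=\sqrt{s-H}-\sqrt{r-H}$. For $k\ge1$, the squared error is $r+s-2\langle Y,W\rangle\le\Delta^2$. For $k=0$, it is $s-\langle Y,W\rangle^2/r\le H\Delta^2/r$, by the identity
$$rs=\left(H+\sqrt{(r-H)(s-H)}\right)^2+H\Delta^2 .$$
When $k=0$ we have $H\le\ell-1$. So in both cases the error is at most $c_k\mu_{\ell-1}\Delta$.

Since $H_\kappa\le H<r<s$,
$$\frac{\Delta}{\sqrt{s-H_\kappa}-\sqrt{r-H_\kappa}}=\frac{\sqrt{s-H_\kappa}+\sqrt{r-H_\kappa}}{\sqrt{s-H}+\sqrt{r-H}}\le\sqrt{1+\frac{H-H_\kappa}{r-H}}\le\sqrt{\frac{r-\kappa}{r-j+1}} .$$
The last step uses $H-H_\kappa\le j-1-\kappa$ and $H\le j-1$. By (1), the ratio is at most $\alpha_{\ell-1}\le\alpha$.

*Local Lipschitz bound.* Constants below depend only on $m,n,r$. Take any $W\notin\Sigma$ with $\sigma_1=1$, and put $g=\sigma_\kappa-\sigma_j$. We work in the Frobenius ball of radius $g/4$ about $W$. There the gap is at least $g/2$, and $\sigma_1\in[3/4,5/4]$. At feasible matrices, set $t=0$.

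The ramp $w(x)$ is $O(1/g)$-Lipschitz in both $x$ and the matrix. Hence
$$Q(V,t)=\sum_{i\le p}(1-tw_i)^2\sigma_i(V)^2-r\sigma_1(V)^2$$
is $O(1/g)$-Lipschitz in $V$, uniformly for $t\in[0,1]$. If $V$ is infeasible and $0\le t\le t(V)$, then (4) gives
$$-\partial_tQ\ge2(1-t)T_{j-1}(V)\ge2(r-j+1)\sigma_1(V)^2\ge r-j+1 .$$
Suppose $t(V)>t(V')$. Then $V$ is infeasible, so $Q(V,t(V))=0$, while $Q(V',t(V'))\le0$. Therefore
$$(r-j+1)\big(t(V)-t(V')\big)\le Q(V,t(V'))-Q(V',t(V'))=O(1/g)\,\|V-V'\|_F .$$
It follows that $\varphi_V(x)=x\,(1-t(V)w(|x|))$ is $O(1/g)$-Lipschitz in both $V$ and $x\in[-2,2]$.

Write $\widetilde V=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}$. As $\varphi_V$ is odd, step 4 reads $\widetilde Y=\varphi_V(\widetilde V)$. For symmetric $A,B$ we have $\|\varphi(A)-\varphi(B)\|_F\le\operatorname{Lip}(\varphi)\|A-B\|_F$, as one sees by expanding both sides in the eigenbases of $A$ and $B$. So $Y$ is $O(1/g)$-Lipschitz in $V$. Step 5 preserves this bound, because $\|Y\|_F\ge3/4$. By homogeneity, $F$ is locally Lipschitz off $\Sigma$, with
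$$\|J_F\|\le C\sigma_1/(\sigma_\kappa-\sigma_j)\quad\text{almost everywhere off }\Sigma. \tag{5}$$

*Dimension and moments.* The ordered singular values of $G$ have density proportional to
$$\prod_{a<b}(\sigma_a^2-\sigma_b^2)\prod_a\sigma_a^{|m-n|}e^{-\sigma_a^2/2}$$
(Muirhead, 1982). Suppose $\sigma_\kappa-\sigma_j\le\delta\sigma_1$. Then $\binom\ell2$ factors of the first product are at most $2\delta\sigma_1^2$. Moreover, the $\ell-1$ variables $\sigma_{\kappa+1},\dots,\sigma_j$ are confined to intervals of length $\delta\sigma_1$. Bound the other polynomial factors by powers of $\sigma_1$ and integrate. Since $\binom\ell2+\ell-1=d$,
$$\Pr[\sigma_\kappa(G)-\sigma_j(G)\le\delta\sigma_1(G)]\le C\delta^{d}. \tag{6}$$
Together, (5) and (6) give every moment of order below $d$.

By (6), the $\delta$-neighbourhood of a compact subset of $\Sigma\setminus\{0\}$ has volume $O(\delta^d)$. So $\Sigma$ has dimension at most $mn-d$. As $d\ge2$, almost every line parallel to a given axis misses $\Sigma$. The map $F$ is locally Lipschitz along those lines, and its partial derivatives are locally integrable. It is therefore weakly differentiable (Ziemer, 1989, §2.1).

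**Proof for Case (b).** We apply Theorem 2 to a diagonal matrix $W_0$ of stable rank $r$. Its entries are $1$, $y$ and $\tau$, repeated $\kappa-1$, $\ell$ and $p-j$ times respectively.

- If $j\le r$ and $k\le1$, take $y=1$ and $\tau^2=(r-j)/(p-j)<1$. Then (3) is $\alpha<\alpha_\ell$.
- If $j\le r$ and $k\ge2$, take $y<1$ and let the stable rank determine $\tau$. As $y\to1$, we have $\tau^2\to(r-j)/(p-j)<1$, $T_\kappa\to r-k$ and $T_j\to r-j$. So $\tau<y$ and (3) both hold for $y$ near $1$.
- If $j>r$ and $k\ge2$, take $\tau=0$ and $y^2=(r-k+1)/\ell<1$. Then $T_j=0<T_\kappa$, and (3) holds.

There remains $j>r$ with $k\le1$, in which case $j=\ell=q$. Let $D_q$ consist of the positive semidefinite $q\times q$ matrices of trace $q$, padded with zeros. This is a disc with centre $I_q$, and we show that it is a trap for $\mathcal R_\alpha$.

A boundary point $W$ is nonzero and has rank at most $q-1\le r$. It is feasible and lies outside $\Sigma$, and (2) forces $Y=W$. This proves (ii).

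As $q>r$, the only feasible matrix in $\Sigma$ is zero. For $k=1$, zero is not admissible for any $W\in D_q$, so (i) holds. For $k=0$, the inequalities $\alpha_{q-1}\le\alpha<\alpha_*$ imply $\alpha<\beta$. By (1), a matrix of stable rank $s\ge r$ has
$$\frac{\mathrm{OPT}(W)}{\|W\|_F}=\frac{\sqrt{1-1/s}-\sqrt{(r-1)/s}}{\sqrt r}. \tag{7}$$
This increases with $s$ and equals $1/\beta$ at $s=q$. On $D_q$ we have $s\le q$, so $\alpha\,\mathrm{OPT}(W)<\|W\|_F$. Zero is again excluded, and (i) holds. Lemma 3 completes this case.

**Proof for Case (c).** Here $k=0$ and $q-1<r$. Let $P$ be Algorithm 1 with $\ell=q$. By the proof of (a), its ratio is at most $\alpha_{q-1}\le\alpha$.

The open set $\Omega=\{W\ne0:\operatorname{srank}(W)<q\}$ misses $\{\sigma_1=\sigma_q\}$. So $P$ is continuous and nonzero on $\Omega$. By step 5, $W-P(W)$ is orthogonal to $P(W)$. Define $F=0$ outside $\Omega$. On $\Omega$, define $F=\lambda P$, where
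$$\lambda=\left(1-\frac{\sqrt{\alpha^2\mathrm{OPT}^2-\|W-P\|_F^2}}{\|P\|_F}\right)_+ .$$
On $\Omega$, we have $\|W-F\|_F^2=\|W-P\|_F^2+(1-\lambda)^2\|P\|_F^2\le\alpha^2\mathrm{OPT}^2$. Outside $\Omega$, (7) and $\alpha\ge\beta$ give $\|W\|_F\le\alpha\,\mathrm{OPT}$. So $F$ is an $\alpha$-normalizer, and it is continuous on $\Omega$.

Finally, $\|W\|_F^2=\|P\|_F^2+\|W-P\|_F^2$ and $(a-b)_+^2\le(a^2-b^2)_+$ for $a,b\ge0$. Hence
$$\|F(W)\|_F^2\le\big(\|W\|_F^2-\alpha^2\mathrm{OPT}(W)^2\big)_+ .$$
The right side is continuous and vanishes outside $\Omega$. So $F$ is continuous at the remaining points too. ∎

### A.2 Proof of Theorem 2

The problem is invariant under orthogonal changes of basis on either side, so assume that $W_0$ is diagonal. At $W_0$ we have $T_\kappa=r\sigma_1^2-H_\kappa$. By (3), we may shrink the given neighbourhood $U$ until
$$\alpha\sqrt{T_j}<\mu_\ell\sqrt{r\sigma_1^2-H_\kappa}\quad\text{on }U.$$
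If $\kappa=1$, then $j\le\operatorname{srank}(W_0)=r$. So Lemma 1 applies for every $k$. It shows that no infeasible $W\in U$ is paired in $\mathcal R_\alpha$ with a matrix of $\Sigma$.

For small $X\in\mathcal X$, the singular values of $W_0+X$ with indices $\kappa,\dots,j$ are $\sigma_\kappa(W_0)$ plus the eigenvalues of $X$. The others are unchanged. These eigenvalues sum to zero, so Mirsky's inequality gives $\operatorname{dist}(W_0+X,\Sigma)=\|X\|_F$.

Adding $X$ does not decrease $\sigma_1$, and it increases the squared Frobenius norm by $\|X\|_F^2$. Hence $e(W_0+X)\le\|X\|_F^2$, and (1) gives $\mathrm{OPT}(W_0+X)=O(\|X\|_F^2)$. Fix a small $\rho>0$ such that $\alpha\,\mathrm{OPT}(W_0+X)<\rho$ whenever $\|X\|_F=\rho$.

Now perturb $W_0$ to an infeasible diagonal matrix $W_c$. If $\kappa\ge2$, raise the repeated value slightly. If $\kappa=1$, raise entry $j+1$ slightly; this entry exists because $j\le r<p$. For a small enough perturbation, the set
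$$D=\{W_c+X:X\in\mathcal X,\ \|X\|_F\le\rho\}$$
lies in $U$, the distance formula still holds on it, and $\alpha\,\mathrm{OPT}<\rho$ on $\partial D$. So $D$ is a disc, and (ii) holds.

We have already proved (i) for infeasible $W\in D$. A feasible $W\in D$ differs from $W_c$ and is paired only with itself, so (i) holds there too. Thus $D$ is a trap, and Lemma 3 applies. ∎

### A.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Take $\ell=j=h+1$ and $\tau^2=(r-h)/(p-\ell)$. The hypotheses give $2h\tau^2\le1$ and $p\ge3h+1$. Let $W_c$ be diagonal, with $\ell$ entries equal to $1$ and the rest equal to $\tau$. Then
$$D=\{W_c+X:X\in\mathcal X,\ \lambda_{\max}(X)-\lambda_{\min}(X)\le1\}$$
is a disc.

Let $\Pi$ be the orthogonal projection onto $\mathcal X$, and let $I_\ell$ be the identity on the block, padded with zeros. Since $\Pi I_\ell=0$, the map
$$\Phi(W)=W-\lambda_{\max}(\Pi W)\,I_\ell$$
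is a bi-Lipschitz bijection. Such changes of variable preserve both conditions in Definition 2.1 (Ziemer, 1989, §2.2). It suffices to show that $F\circ\Phi$ is $d$-singular.

Write $V=\Phi(W)$. If $Y=aV+M$ with $\operatorname{rank}M\le h$, Weyl's inequalities give $\sigma_\ell(Y)\le|a|\sigma_1(V)$ and $|a|\sigma_{i+h}(V)\le\sigma_i(Y)$. Hence
$$\sigma_\ell(Y)\,\sigma_{i+h}(V)\le\sigma_1(V)\,\sigma_i(Y)\qquad(i\le p-h). \tag{8}$$
The pairs $(W,Y)$ satisfying (8) and $(V,Y)\in\mathcal R_\alpha$ form a relation that contains the graph of $F\circ\Phi$. We check that $D$ is a trap for it. For $W\in D$, the block of $V$ has eigenvalues in $[0,1]$, and the largest is $1$.

If $W\in\partial D$, the smallest eigenvalue is $0$. Then $\|V\|_F^2\le h+(r-h)=r$, so $Y=V$. Along $[W,V]$ the block is positive semidefinite and not scalar, and its top eigenvalue is at least $1>\tau$. The segment therefore misses $\Sigma$.

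If $W$ is interior, then $\sigma_p(V)>0$, and $\sigma_i(V)\ge\tau$ for $i\le p-h$. Suppose $Y\in\Sigma$. Admissibility gives $\sigma_1(Y)=\dots=\sigma_\ell(Y)=1$, and (8) yields
$$\|Y\|_F^2\ge\ell+T_{\ell+h}(V)>\ell+(p-\ell-2h)\tau^2=r+1-2h\tau^2\ge r .$$
This contradicts the feasibility of $Y$. So $D$ is a trap. ∎

**Proof of Theorem 4.** Use $\kappa=1$, $j=q$ and the disc $D_q$ of Appendix A.1. The map $W\mapsto\|W\|_2F(W/\|W\|_2)$ is continuous on $D_q$. It misses $\Sigma$, because its values are nonzero and feasible.

By Lemma 2 and rescaling, there are a matrix $W$ with $\|W\|_2=1$ and rank at most $q-1$, and a number $t\in[0,1]$, such that $Y=(1-t)W+tF(W)\in\Sigma$. Put $\eta=\|F(W)-W\|_2$. Comparing $Y$ with $F(W)$ and with $W$ gives
$$1-(1-t)\eta\le\sigma_1(Y)=\sigma_q(Y)\le t\eta .$$
Hence $\eta\ge1$. ∎

### A.4 Auxiliary Lemmas

**Lemma 1 (cost of a tie).** *Let $W$ be infeasible, and let $Y\in\Sigma$ be admissible for $W$. If $k=0$, assume also that $j\le r$. Then*
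$$\sqrt{T_j(W)}\,\|Y-W\|_F\ge\mu_\ell\sqrt{r\sigma_1(W)^2-H_\kappa(W)}\;\mathrm{OPT}(W).$$

*Proof.* Write $e=e(W)$. By (1), $\mathrm{OPT}(W)\le c_ke/(2\sqrt{r\sigma_1^2-H_\kappa})$. It is therefore enough to prove
$$2\sqrt{T_j(W)}\,\|Y-W\|_F\ge\mu_\ell c_ke. \tag{9}$$

Suppose $k\ge1$. Admissibility and the tie give $\sigma_i(Y)\ge\sigma_i(W)$ for all $i\le j$. Thus $T_j(Y)\le r\sigma_1^2-H_j(W)=T_j(W)-e$, and
$$e\le T_j(W)-T_j(Y)\le2\sqrt{T_j(W)}\left(\sqrt{T_j(W)}-\sqrt{T_j(Y)}\right).$$
Mirsky's inequality gives (9).

Suppose $k=0$, so that $j=\ell$. Put $b=j/r\le1$. The function $\psi=\sqrt{bT_j}-\sqrt{(1-b)H_j}$ is 1-Lipschitz. Since $H_j(Y)=j\sigma_1(Y)^2$ and $T_j(Y)\le(r-j)\sigma_1(Y)^2$, we have $\psi(Y)\le0$. At $W$,
$$bT_j-(1-b)H_j=b\|W\|_F^2-H_j\ge be>0 .$$
Hence $\|Y-W\|_F\ge\psi(W)\ge be/(2\sqrt{bT_j(W)})$. As $\sqrt b=\mu_\ell c_0$, this is (9). ∎

**Lemma 2 (crossing).** *Let $D$ be a disc and $g:D\to\mathbb R^{m\times n}$ a continuous map. If $[W,g(W)]$ misses $\Sigma$ for every $W\in\partial D$, then $g(D)$ meets $\Sigma$.*

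*Proof.* We use the following fact (von Neumann and Wigner, 1929; see the proof of Proposition 1 in Agrachev, 2011). Consider the real symmetric matrices in which an eigenvalue of multiplicity exactly $i$ occupies $i$ prescribed consecutive positions. They form a smooth submanifold of codimension $d_i$. Its normal space consists of the traceless symmetric matrices supported on that eigenspace.

The top $p$ eigenvalues of $\widetilde W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ are the singular values of $W$. So $W\in\Sigma$ exactly when $\widetilde W$ lies in the closed set $\Lambda=\{\lambda_\kappa=\dots=\lambda_j\}$. This set is the union of a manifold $\Lambda^\circ$ of codimension $d$ and finitely many manifolds of codimension at least $d_{\ell+1}>d+1$.

Near $\widetilde W_c$ the sets $\Lambda$ and $\Lambda^\circ$ agree. The relevant eigenspace of $\widetilde W_c$ has the basis $(e_i,e_i)/\sqrt2$, $\kappa\le i\le j$, formed from standard basis vectors. On it, $\widetilde X$ compresses to the block of $X$. Thus $W\mapsto\widetilde W$, restricted to $D$, meets $\Lambda$ exactly once and transversally.

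Suppose $g(D)$ misses $\Sigma$. By compactness, we may replace $g$ by a close polynomial approximation and keep both avoidance properties. For $(W,t)\in D\times[0,1]$ and symmetric $B$, put
$$\Gamma_B(W,t)=(1-t)\widetilde W+t\,\widetilde{g(W)}+B .$$
For small $B$, this map misses $\Lambda$ on $\partial D\times[0,1]$ and on $D\times\{1\}$. It meets $\Lambda$ exactly once on $D\times\{0\}$, since a transverse intersection is stable.

For almost every $B$, both $\Gamma_B$ and its restriction to $t=0$ are transverse to all the manifolds above (Guillemin and Pollack, 1974, §2.3). The domain has dimension $d+1$, so $\Gamma_B$ then meets only $\Lambda^\circ$. Consequently $\Gamma_B^{-1}(\Lambda)$ is a compact one-dimensional manifold with exactly one boundary point. No such manifold exists. ∎

**Lemma 3 (traps).** *Let $D$ be a trap for a relation $\mathcal R$, and let the graph of $F$ lie in $\mathcal R$. Then $F$ is $d$-singular in every bounded open set $U\supset D$.*

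*Proof.* We first show that some $\delta>0$ has the following property.

$(\ast)$ No continuous $g:D\to\mathbb R^{m\times n}$ has its whole graph within distance $\delta$ of $\mathcal R$.

Otherwise there are such maps $g_i$ with $\delta_i\to0$. Lemma 2 gives $W_i\in D$ for which either $g_i(W_i)\in\Sigma$, or $W_i\in\partial D$ and $[W_i,g_i(W_i)]$ meets $\Sigma$. The pairs $(W_i,g_i(W_i))$ are bounded. Pass to a convergent subsequence along which the same alternative holds. Its limit lies in $\mathcal R$ and violates (i) or (ii).

*Discontinuities.* Let $E\in\mathcal X^\perp$ be small enough that $\|E\|_F<\delta/2$ and $D+E\subset U$. The graph of $f_E(W)=F(W+E)$ is within $\delta/2$ of $\mathcal R$. By $(\ast)$, $F$ has a point of discontinuity in $D+E$. The orthogonal projection onto $\mathcal X^\perp$ of the discontinuities in $U$ therefore contains a ball of dimension $mn-d$. Projections do not increase Hausdorff measure, which proves the first condition of Definition 2.1.

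*Integrability.* Suppose that $F$ has a weak Jacobian in $L^d(U)$. By Fubini's theorem, for almost every small $E$ the map $f_E$ has a weak gradient in $L^d$ on a neighbourhood of $D$ in $W_c+\mathcal X$. Fix such an $E$.

Let $g_\varepsilon(W)$ be the average of $f_E$ over the $d$-dimensional ball $B_\varepsilon(W)$. This is continuous on $D$. The exponent equals the dimension, so Poincaré's inequality reads
$$\frac1{|B_\varepsilon|}\int_{B_\varepsilon(W)}\|f_E-g_\varepsilon(W)\|_F^d\le C\int_{B_\varepsilon(W)}\|\nabla f_E\|^d ,$$
with $C$ independent of $\varepsilon$. By absolute continuity of the integral, the right side tends to zero uniformly in $W\in D$.

For small $\varepsilon<\delta/4$, each $W\in D$ therefore has a point $W'\in B_\varepsilon(W)$ with $\|f_E(W')-g_\varepsilon(W)\|_F<\delta/4$. The pair $(W'+E,f_E(W'))$ lies in $\mathcal R$ and is within $\delta$ of $(W,g_\varepsilon(W))$. This contradicts $(\ast)$. ∎
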